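# On Comparing Bootstrap Searches by Interchanging Trail-Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Chen's comparison theorem for bootstrap search. It states that on a random uniform digraph, with probabilities taken over both the digraph and the training problems, the failure probability after $k$ trail-markers is stochastically no larger for $\mathcal A(1)$ than for $\mathcal A(-1)$, and no larger for $\mathcal A(-1)$ than for $\mathcal A(0)$. The published argument is a sketch that rests on two unproved inequalities. We give a short, complete proof whose only lemma exchanges two neighboring sets in a list. In the same model, we also prove Chen's conjecture that $\mathcal A(m)$ is at least as good as $\mathcal A(0)$ for every working memory size $m$.

## 1 Introduction

We consider bootstrap search [Chen, 1995], in which a local solver extends its reach by storing solved problems as trail-markers. The central theoretical result on this scheme, Chen's Theorem 2, ranks three storage rules on a random digraph. For a given number of markers, storing a problem after it has been of use is at least as good as storing it whenever it could be of use. The latter is at least as good as storing everything.

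In this paper, we prove that theorem for every number of problems, edge probability and number of markers. We run the first rule for a while and then finish with a sweep that imitates the second. One exchange lemma shows that postponing the switch never hurts. No distribution of gains has to be computed.

The only earlier argument that we know is Chen's sketch. It compares the algorithms one marker at a time, using two inequalities, numbered (14) and (15) there, whose proofs are left out. We use neither. In fact, Section 5 shows that the first fails when read as the conditional probability that the induction requires.

Our proof is similar in outline to that of Lemma 2 in [Balkanski et al., 2026], where hybrid algorithms are used to compare greedy coverage with a fixed selection on random bipartite graphs. That result concerns expectations, and all candidates are available from the start. Here we compare distributions, and a candidate becomes available only once it is covered.

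Our tools are classical. The lemma is a set-valued version of the likelihood-ratio interchange argument [Brown and Solomon, 1973; Shanthikumar and Yao, 1991]. Ranking partly tested candidates parallels the ranking of partly served jobs in preemptive scheduling [Weber, 1982; Chang et al., 1994]. Exposing one neighborhood at a time is standard for random digraphs [Karp, 1990]. The coupling that we use for the conjecture adapts the threshold construction of epidemic theory [Sellke, 1983; Scalia-Tomba, 1985].

## 2 Algorithms

Let $V$ be a set of $N$ problems, and let an extra marker $g$ stand for the goal states. For $x\in V\cup\{g\}$, let $R(x)\subseteq V$ be the set of problems that the local solver can reduce to $x$. Each algorithm keeps a permanent memory $U$. We write
$$S=\bigcup_{x\in U}R(x)$$
for the set of *covered* problems, and call $|R(x)\setminus S|$ the *gain* of $x$. Training problems $v$ are drawn independently and uniformly from $V$.

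- $\mathcal A(0)$ starts with $U=\{g\}$ and stores $v$ if $v\in S\setminus U$.
- $\mathcal A(-1)$ does the same, but only if $v$ has positive gain.
- $\mathcal A(m)$, for $m\ge1$, starts with $U$ empty and with $g$ in a working memory $W$ of capacity $m$. If $v\in S$, then $v$ enters $W$. Otherwise $W$ is searched, newest entry first, for a marker $w$ with $v\in R(w)$. The first such $w$ is *promoted* from $W$ to $U$, and $v$ enters $W$. If there is none, nothing changes. On overflow, $W$ drops its oldest entry.

In each case the first permanent marker is $g$. After that, $\mathcal A(1)$ has a single working marker $w$, which lies in $S$. We call its stay in $W$ a *visit*. With $X=R(w)\setminus S$, the visit ends at the first draw from $S\cup X$. It therefore *fails* with probability
$$\frac{|S|}{|S|+|X|}, \tag{1}$$
in which case the next working marker is uniform on $S$. Otherwise $w$ is promoted, $X$ is added to $S$, and the next working marker is uniform on $X$.

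## 3 A Four-Problem Example

Take $V=\{x,y,u,v\}$ and $S=R(g)=\{x,y\}$. Suppose that $R(x)\setminus S=\{u\}$ and $R(y)\setminus S=\{u,v\}$. Then $\mathcal A(-1)$ takes $x$ as its second marker with probability $1/2$. By (1), $\mathcal A(1)$ does so with probability only
$$\frac{1/3}{1/3+1/2}=\frac25 .$$
Taking $y$ first is better: it covers more at once, and it makes $x$ unnecessary.

This preference has a side effect. When the digraph is random, a failed visit is evidence of a small gain, so $\mathcal A(1)$ accumulates candidates that are worse than fresh ones. A proof must show that these leftovers never cancel the early advantage.

## 4 Theory

We now state the results and the lemma behind the main one. All proofs are in the appendix.

**Definition 1** *In the random uniform digraph with edge probability $p$, the events $v\in R(x)$, for $v\in V$ and $x\in V\cup\{g\}$, are independent and have probability $p$.*

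Chen writes $F(c)$ for $p$. We include the loops $v=x$ only for convenience. They affect no algorithm, because a problem is already covered when it becomes a marker.

Let $A_{(k)}(m)=1-|S|/N$ be the failure probability of $\mathcal A(m)$ when $U$ holds $k$ markers, with $A_{(0)}(m)=1$. If fewer than $k$ markers are ever stored, the final $S$ is used. Our $\Pr$ ranges over both the digraph and the draws, so it is Chen's $\mathbf E\Pr$.

**Theorem 1 (Chen's Theorem 2)** *On a random uniform digraph, for all $N$, $p$, $k$ and $a$,*
$$\Pr(A_{(k)}(1)\le a)\ \ge\ \Pr(A_{(k)}(-1)\le a)\ \ge\ \Pr(A_{(k)}(0)\le a). \tag{2}$$
*Hence $\mathbf EA_{(k)}(1)\le\mathbf EA_{(k)}(-1)\le\mathbf EA_{(k)}(0)$.*

Chen treats infinite problem sets as limits of finite ones. That case follows too, since stochastic order is preserved under convergence in distribution.

The proof uses the procedure in Figure 1. It reads a list of sets and pays one unit of a budget $r$ for each set that adds something. Every covered problem entitles it to one position of the list.

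```
Algorithm Sweep(S, r; X_1, ..., X_N)
  i ← 1;
  while i ≤ |S| and r > 0 do
    if X_i ⊈ S then { S ← S ∪ X_i;  r ← r − 1; }
    i ← i + 1;
  return S;
```

Figure 1: Sweeping a list of sets with budget $r$.

Fix $a$, and say that a procedure *wins* if it ends with $|S|\ge N(1-a)$. Say that a random subset of a given set has *odds* $\alpha\ge0$ if it equals $X$ with probability proportional to $\alpha^{|X|}$, where $0^0=1$. Equivalently, it contains each element independently with probability $\alpha/(1+\alpha)$.

**Lemma 1** *Consider a sweep from $(S,r)$ on independent random subsets $X_1,\dots,X_N$ of $V\setminus S$, and let $j\le|S|$. Suppose that $X_1,\dots,X_{j-1}$ each have odds at most $\beta$, and that*
$$\Pr(X_j=X)\ \propto\ \beta^{|X|}h(|X|)$$
*for a nondecreasing $h\ge0$. Then moving $X_j$ to any earlier position does not lower the probability of winning.*

A separate coupling settles the conjecture that Chen states after the comparison theorem, in the stronger form of stochastic order.

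**Theorem 2** *On a random uniform digraph, for all $N$, $p$, $k$, $a$ and $m\ge1$,*
$$\Pr(A_{(k)}(m)\le a)\ \ge\ \Pr(A_{(k)}(0)\le a).$$
*Hence $\mathbf EA_{(k)}(m)\le\mathbf EA_{(k)}(0)$.*

## 5 Application to the One-Step Comparison

This section, which the proofs do not need, explains why we avoid comparing the algorithms marker by marker. Chen's recursion (13) is the law of total probability when its transition term is read as
$$P_L(k,m,a,b)=\Pr\big(A_{(k+1)}(m)\le b\mid A_{(k)}(m)=a\big).$$
By symmetry, conditioning on a particular covered set of size $N(1-a)$ gives the same value. Chen's (14) asserts that $P_L(k,1,a,b)\ge P_L(k,-1,a,b)$.

Take $N=4$ and $0<p<1$, and consider the events
$$E=\{A_{(2)}=1/4\},\qquad E'=\{A_{(2)}=A_{(3)}=1/4\}.$$
The algorithms $\mathcal A(1)$ and $\mathcal A(-1)$ can differ in $A_{(2)}$ only if two members of $R(g)$ have different positive gains. This is exactly the configuration of Section 3, which has positive probability. There $E$ has probability $2/5$ for $\mathcal A(1)$ and $1/2$ for $\mathcal A(-1)$, and $E'$ is impossible.

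On any other digraph, both algorithms give the same deterministic $A_{(2)}$. Moreover, $E'$ holds just when $E$ holds and exactly three problems have a path to $g$. Thus $\Pr(E')$ is the same positive number for both algorithms, while $\Pr(E)$ is smaller for $\mathcal A(1)$. It follows that
$$P_L(2,m,1/4,0)=1-\Pr(E')/\Pr(E)$$
is strictly smaller for $m=1$ than for $m=-1$. So the one-step inequality is false in this reading, although the theorem is true.

## 6 Conclusion

We have proved Chen's comparison theorem from a single exchange lemma, and Chen's conjecture from a coupling. Both results concern the random uniform digraph, and both count markers rather than training time. We have not determined whether $\mathcal A(m)$ is also at least as good as $\mathcal A(-1)$ for $m\ge2$. There one draw tests several markers at once, so the update of the odds given below does not apply.

## A Proofs

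**Proof (Lemma 1)** It suffices to exchange $X_j$ with $X_{j-1}$ and repeat. Condition on all the other sets. If the budget runs out before position $j-1$, the exchange has no effect. Otherwise let $S'$ be the covered set on arrival there. Since $j\le|S'|$, only the budget can stop the sweep at these two positions.

Condition also on $X_{j-1}\cap S'$, on $X_j\cap S'$, and on the unordered pair
$$\{P,Q\}=\{X_{j-1}\setminus S',\ X_j\setminus S'\},\qquad |P|\ge|Q|.$$
The result now depends only on which of $P$ and $Q$ is read first, and we may assume $P\ne Q$.

Reading $P$ first is at least as good. If $Q$ is empty, the order is irrelevant, so let $Q$ be nonempty. With one unit of budget left, the sweep takes only the first set, and $|P|\ge|Q|$. With more, both orders reach $S'\cup P\cup Q$. Reading $Q$ first costs two units, because $P\not\subseteq Q$, while reading $P$ first costs at most two. Extra budget can only prolong the sweep.

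Finally, let $\alpha\le\beta$ be the odds of $X_{j-1}$, and let $t=|X_j\cap S'|$. The events $X_j\setminus S'=P$ and $X_j\setminus S'=Q$ have conditional probabilities proportional to the two sides of
$$\alpha^{|Q|}\beta^{|P|}h(t+|P|)\ \ge\ \alpha^{|P|}\beta^{|Q|}h(t+|Q|).$$
These are the events that $P$ comes first after the exchange and before it, respectively. ∎

**Proof (Theorem 1)** The three failure probabilities coincide if $k=0$, if $p\in\{0,1\}$, or if $R(g)$ is empty. Exclude these cases, condition on $R(g)$, and put $\theta=p/(1-p)$. Each algorithm then starts from $S=R(g)$ with a budget of $r=k-1$ further markers.

*Step 1: $\mathcal A(-1)$ is a sweep.* Run $\mathcal A(0)$ and $\mathcal A(-1)$ on the same digraph and draws, ignoring the budget. They always have the same $S$, and $\mathcal A(-1)$ stores exactly those markers of $\mathcal A(0)$ that enlarge $S$. Hence $A_{(k)}(-1)\le A_{(k)}(0)$, which gives the second inequality of (2).

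Let $x_1,x_2,\dots$ be the problems that $\mathcal A(0)$ stores. Once $x_1,\dots,x_{i-1}$ are stored, they all lie in $S$, so almost surely $x_i$ exists just when $i\le|S|$. Its choice depends only on the draws and on the sets $R(x)$ of earlier markers. Given the past, $R(x_i)$ therefore has odds $\theta$. Thus $\mathcal A(-1)$ wins with the same probability as a sweep from $(R(g),k-1)$ on independent sets of odds $\theta$.

*Step 2: A failed visit lowers the odds.* With $s=|S|$, the probability (1) equals
$$\int_0^1 z^{|X|}\,s z^{s-1}\,dz .$$
We may therefore carry out a visit of $\mathcal A(1)$ by drawing $z\in(0,1)$ with density $sz^{s-1}$ and then failing with probability $z^{|X|}$. (This is the usual Poisson embedding, in which $-\ln z$ is the waiting time for a covered problem.)

Let the *record* consist of the working markers, the values of $z$, the outcomes and the covered sets so far. We claim that, given the record, the $N$ sets $R(x)\setminus S$, $x\in V$, are independent subsets of $V\setminus S$ with odds $\theta_x\le\theta$, and that $\theta_x=\theta$ for $x\notin S$.

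Initially all odds equal $\theta$. A failed visit to $w$ has likelihood $z^{|X|}$, so by Bayes' rule it only replaces $\theta_w$ by $z\theta_w$. A promotion reveals $X$ and adds it to $S$. This makes $\theta_w=0$ and restricts the other sets to the new $V\setminus S$, with their odds unchanged. The next working marker is uniform on a recorded set, so it reveals nothing. This proves the claim.

*Step 3: One more visit never hurts.* Define $H_n$ as follows. Run $\mathcal A(1)$ for $n$ visits, charging one unit per promotion and stopping early if $r=0$. Then sweep from the current $(S,r)$ through the $N$ sets $R(x)\setminus S$, sorted by nondecreasing $\theta_x$ with the members of $S$ first. Step 2 shows that such an order exists, and that the handling of other ties does not affect the probability of winning. By Step 1, $H_0$ wins with the same probability as $\mathcal A(-1)$. We show that
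$$\Pr(H_n\text{ wins})\le\Pr(H_{n+1}\text{ wins}). \tag{3}$$

Condition on the record after $n$ visits, where we may assume $r>0$. Condition also on the marker $w$ and the value $z$ of the next visit. In the list of $H_n$, the set $X=R(w)\setminus S$ lies in one of the first $|S|$ positions, behind sets of odds at most $\theta_w$. Move it forward to where it would stand if its odds were $z\theta_w$, and call the new list $L$. By Lemma 1 with $h=1$, this does not lower the probability of winning. Now condition on the outcome of the visit.

- If the visit fails, then $S$ and $r$ are unchanged and $L$ is sorted by the new odds. Sweeping $L$ is thus $H_{n+1}$.
- If $w$ is promoted, the sets remain independent, and only the law of $X$ changes. It becomes proportional to $\theta_w^{|X|}(1-z^{|X|})$. By Lemma 1 with $h(d)=1-z^d$, moving $X$ to the front of $L$ does not lower the probability of winning. The resulting sweep adds the nonempty set $X$, pays one unit, and continues from position 2 through the other sets in sorted order. This is again $H_{n+1}$, with the now empty set of $w$ in position 1.

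Averaging proves (3).

*Step 4: $H_n$ tends to $\mathcal A(1)$.* Call $\mathcal A(1)$ finished when $r=0$ or when $R(x)\subseteq S$ for all $x\in S$. Until then there exist $x\in S$ and $v\in R(x)\setminus S$. The next two draws are $x,v$ with probability $N^{-2}$, and they cause a promotion. Hence $\mathcal A(1)$ almost surely finishes.

If it finishes within $n$ visits, the sweep in $H_n$ adds nothing, since it has no budget or its first $|S|$ sets are empty. Then $H_n$ and $\mathcal A(1)$ end with the same set. Therefore, by (3),
$$\Pr(A_{(k)}(1)\le a)=\lim_{n\to\infty}\Pr(H_n\text{ wins})\ \ge\ \Pr(H_0\text{ wins})=\Pr(A_{(k)}(-1)\le a).$$
The inequalities for expectations follow from $\mathbf EA=\int_0^1\Pr(A>a)\,da$. ∎

**Proof (Theorem 2)** Let $k\ge1$. Give each problem $v$ an infinite sequence of independent coins, each showing heads with probability $p$. Let $B_j$ be the set of problems with a head among their first $j$ coins.

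We generate the digraph as an algorithm runs. When a marker enters $U$, test every uncovered problem against it. When $\mathcal A(m)$ draws an uncovered problem, test it against the working markers in order until a test succeeds. The first test of whether $v\in R(x)$ is answered by the next unused coin of $v$, and repeated tests get the same answer. These tests and the draws determine $U$, $W$ and $S$, so the run has the correct law. A problem is covered as soon as it uses a head.

Run $\mathcal A(0)$ and $\mathcal A(m)$ in this way, each on its own copy of the same coins. With $j$ markers, $\mathcal A(0)$ covers exactly $B_j$, and it stores another only if $|B_j|\ge j$. So $A_{(k)}(0)=1-|B_j|/N$, where $j\le k$ is its number of markers, capped at $k$. Let $S^*$ be the covered set that defines $A_{(k)}(m)$. It suffices to show that $B_j\subseteq S^*$ almost surely.

If $\mathcal A(m)$ stores $k$ markers, then every $v\notin S^*$ has failed tests against $k$ distinct markers. Hence $B_j\subseteq B_k\subseteq S^*$.

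Otherwise $S^*$ is the final covered set; let $s=|S^*|$. For every $x\in S^*$ and $v\notin S^*$, almost surely the draws $x,v$ occur in succession infinitely often, so $v$ is tested against $x$. It is also tested against $g$, which is either promoted or stays in $W$ forever. All tests of $v$ fail, so $B_{s+1}\subseteq S^*$. Then $|B_{s+1}|<s+1$, which forces $j\le s+1$. Again $B_j\subseteq S^*$. ∎
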